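# Stochastic Block BFGS: When Memory Speeds Up Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear rate that Gower, Goldfarb and Richtárik proved for the stochastic block BFGS method worsens exponentially with the memory $M$. We analyse the same method, with last-iterate snapshots and 1-smooth losses, under two further conditions: the Hessians are continuous, and the Hessian batch size is at least of order $M\tau$ times a logarithm. Here $\tau$ is at most the condition number $\kappa$. For a small enough constant stepsize we prove global linear convergence, with high probability over any prescribed number of epochs, with no exponential factor. On quadratics or near the minimizer, and with large enough gradient batches, $O(\kappa)$ iterations halve the error for any sketching rule. In that setting Gaussian sketches obey a second bound, determined by the Hessian spectrum, which can improve in proportion to $M$. For a family of spiked spectra we give a matching lower bound, valid for all stepsizes up to one.

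## 1. Problem

We consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)\overset{\text{def}}{=}\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is $\lambda$-strongly convex and $\Lambda$-smooth. Let $\kappa=\Lambda/\lambda$, let $w_*$ be the minimizer, and put $\delta_f(x)=f(x)-f(w_*)$. For $S\subseteq[n]$, $f_S$ is the average of the $f_i$ with $i\in S$.

We scale $f$ so that $\Lambda=1$. This is equivalent to starting the quasi-Newton recursion below from $\Lambda^{-1}I$. We write $\|u\|_B^2=u^TBu$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Variable Metric Methods

The stochastic block BFGS method [1] takes steps $x_{t+1}=x_t-\eta H_tg_t$. The vector $g_t$ is the SVRG gradient [2], and $H_t$ is built from the last $M$ Hessian sketches, each with $q$ columns.

Following [3], the analysis in [1] uses only a bound $\gamma I\preceq H_t\preceq\Gamma I$. It needs an inner loop of length at least $(\kappa\Gamma/\gamma)^2$, which exceeds $M^2\kappa^{2M+2}$ with the estimates of $\gamma$ and $\Gamma$ given there. Zhao, Haskell and Tan [4] obtain a length of order $M\kappa^{M+2}$ for stochastic L-BFGS. Both bounds remain exponential in $M$ for all batch sizes.

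**Challenge:** Show that storing more sketches can make the method faster.

**Novelty:** Under the conditions in the abstract, we prove the following.

**(a) No exponential factor.** For any sketching rule and any starting point, the method converges linearly with a small enough constant stepsize (Theorem 1). For Lipschitz Hessians the inner loop length is polynomial in $M$ and $\kappa$. On quadratics or near $w_*$, with large enough gradient batches, it is $O(\kappa)$ for every $M$.

**(b) A gain from memory.** For Gaussian sketches we give a rate in terms of the Hessian spectrum. For example, suppose that $j$ eigenvalues equal $1$ and the rest equal $1/\kappa$, with $C(q+\log M)\le j\le cMq/\log(e\kappa)$ and $Mq\le d$. Then the length $O(\kappa)$ in (a) becomes

$$O\left(\min\left\{\kappa,\ \frac{j\kappa}{Mq}+\frac dq\right\}\right).\tag{2}$$

**(c) Lower bounds.** No stepsize in $(0,1]$ improves the order of (2) (Theorem 2). With small Hessian batches, $\mathbf E[H_t]$ can be exponentially large in $M$, even for Gaussian sketches (Proposition 1).

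**Related work.** Gower and Richtárik [5] showed that randomized BFGS updates invert a fixed matrix at a rate $1-\rho$, where $\rho$ is the smallest eigenvalue of an expected projection. Kovalev et al. [6] derived the local rate $1-\rho/2$ for minimization, using exact derivatives, full memory and an accurate initial metric. The same $\rho$ governs randomized subspace Newton [7], and Dereziński and Rebrova [8] estimated it for Gaussian sketches. When $\kappa\ge Md/j$, the bound (2) is smaller than $1/\rho$ by a factor of order at least $M$.

Liu, Chen and Luo [9] proved local superlinear rates for block updates with exact derivatives and full memory. Gao, Mokhtari and Koppel [10] found a trade-off between memory and rate for a deterministic greedy variant of L-BFGS.

We know of no earlier rate for the method of [1] that improves with $M$. We do not claim that this method outperforms SVRG with other preconditioners, such as those in [11, 12].

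## 3. Algorithm

Given a sketch $D_t\in\mathbb R^{d\times q}$ of rank $q$, put $A_t=\nabla^2f_{T_t}(x_t)$, $Y_t=A_tD_t$, $\Delta_t=(D_t^TY_t)^{-1}$ and $V_t=I-D_t\Delta_tY_t^T$. The block BFGS update is

$$H\ \mapsto\ V_tHV_t^T+D_t\Delta_tD_t^T.\tag{3}$$

We number the iterations consecutively across epochs.

**Algorithm 1** Stochastic block BFGS [1], with Option I

> **inputs:** $x_0=w_0$, stepsize $\eta$, inner loop length $m$, memory $M$, batch sizes $|S|,|T|$.
>
> **for** $k=0,1,\dots$ and $t=km,\dots,(k+1)m-1$, with $w_k=x_{km}$, **do**
>
> 1. Sample $T_t$ and form $D_t$.
> 2. Define $H_t$ by applying to $I$ the updates (3) numbered $\max\{0,t-M+1\},\dots,t$, in this order.
> 3. Sample $S_t$ and set $g_t=\nabla f_{S_t}(x_t)-\nabla f_{S_t}(w_k)+\nabla f(w_k)$.
> 4. Set $x_{t+1}=x_t-\eta H_tg_t$.

Each batch is a uniformly random subset of the given size, independent of all earlier draws. *Gaussian sketches* have i.i.d. standard normal entries and are independent of each other and of the batches. The theorem of [1] concerns a randomly selected snapshot, whereas ours concerns the last iterate.

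## 4. Hessian Sketching

We compare $H_t$ with the metric that the same sketches would produce from one fixed matrix $A$, where $\lambda I\preceq A\preceq I$. Given sketches $D_1,\dots,D_L$ with $L\le M$, let $P_j$ be the orthogonal projector onto the range of $A^{1/2}D_j$. Define

$$K^{(0)}=A,\qquad K^{(j)}=P_j+(I-P_j)K^{(j-1)}(I-P_j).$$

We call $K=K^{(L)}$ the *frozen metric*. If every $A_j$ equals $A$, and $H$ results from applying (3) to $I$, then $K=A^{1/2}HA^{1/2}$.

Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $A$. With absolute constants $c_0\le1/2$ and $C_0\ge2$, fixed in Lemma 2, put

$$p=\lfloor q/2\rfloor+1,\qquad r=\lceil C_0(q+\log M)\rceil,\qquad \ell=\min\left\{d-1,\left\lfloor\frac{c_0Mq}{\log(e\kappa)}\right\rfloor\right\},$$

$$\sigma_j=\sum_{i=1}^d\min\{a_i,a_j\},\qquad \omega=a_{\ell+1}+\frac1{Mq}\sum_{i>\ell}a_i.$$

The rate for Gaussian sketches depends on two numbers,

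$$\alpha(A)=\min\left\{1,\ a_d\Big(1+\frac{Mq}{\sigma_p}\Big)\right\},\qquad \theta(A)=\min\left\{1,\ \omega\Big(1+\frac{Mq}{\sigma_r}\Big)\right\},\tag{4}$$

where $\theta(A)=1$ if $r>d$. They satisfy $1/\kappa\le\alpha(A)\le\theta(A)$.

We will see that $K$ is at least of order $\alpha(A)$ on any fixed subspace of dimension $\ell+1$. This does not apply directly to the gradient, which depends on the stored sketches. But $K$ is at most of order $\theta(A)$ outside the top $\ell$ eigenvectors of $A$, so the gradient moves slowly in those directions. It therefore stays close to a subspace that was fixed before the stored sketches were drawn.

## 5. Convergence

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, and $\lambda I\preceq\nabla^2f_i(x)\preceq I$ for all $x$.*

Apart from the scaling and the continuity, this is the assumption of [1].

Fix $w_0\ne w_*$ and a failure probability $\zeta\in(0,1)$. Put

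$$\bar\delta=6\delta_f(w_0)/\zeta,\qquad \mathcal L=\{x:\delta_f(x)\le\bar\delta\},\qquad \epsilon=\frac1{20\sqrt M},\qquad\|\cdot\|_*=\|\cdot\|_{\nabla^2f(w_*)}.$$

Let $\chi$ and $\tau$ be the smallest numbers such that

$$\nabla^2f(x)\preceq\chi\nabla^2f(y),\qquad\nabla^2f_i(x)\preceq\tau\nabla^2f(y)\qquad\text{for all }x,y\in\mathcal L,\ i\in[n].$$

Then $1\le\chi\le\tau\le\kappa$. The number $\chi$ is a Hessian stability constant of the kind used in [13]. Finally, choose $R\in(0,\infty]$ such that

$$\nabla^2f(x)\preceq(1+\epsilon)\nabla^2f(y)\qquad\text{for all }x,y\in\mathcal L\text{ with }\|x-y\|_*\le R.\tag{5}$$

Such an $R$ exists because $\mathcal L$ is compact. If $\nabla^2 f$ is $L_2$-Lipschitz, then $R=\epsilon\lambda^{3/2}/L_2$ works.

The next three lemmas are proved in Sections 8–10.

**Lemma 1.** *For arbitrary sketches, the frozen metric has the following properties.*

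1. *$a_dI\preceq K\preceq I$.*
2. *$K\preceq4\big(A+\sum_jP_j\big)$.*
3. *Suppose that $(1-\epsilon')A\preceq A_j\preceq(1+\epsilon')A$ for all $j$, with $\epsilon'=1/(8\sqrt M)$. Then the matrix $H$ obtained from $I$ by the updates (3) satisfies $\frac12K\preceq A^{1/2}HA^{1/2}\preceq2K$.*

Part 2 is a variant of Gao's union bound for projections [14].

**Lemma 2.** *The constants $c_0,C_0$ can be chosen so that the following hold for Gaussian sketches.*

1. *Fix a subspace $\mathcal V$ of dimension at most $\ell+1$, and build $K$ from $M$ sketches. With probability at least $7/8$, $\|v\|_K^2\ge c\,\alpha(A)\|v\|^2$ for all $v\in\mathcal V$.*
2. *Let $\Pi$ project onto the eigenvectors $\ell+1,\dots,d$ of $A$, and draw $3M$ sketches. With probability at least $7/8$, every $K$ built from $M$ of them satisfies $\|\Pi K\Pi\|\le C\theta(A)$.*

**Lemma 3.** *Let $x,w,y\in\mathcal L$, $A=\nabla^2f(y)$ and $g=\nabla f_S(x)-\nabla f_S(w)+\nabla f(w)$.*

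1. *$\|\nabla f(x)\|_{A^{-1}}^2\ge2\delta_f(x)/\chi$.*
2. *$\mathbf E\|g-\nabla f(x)\|^2_{A^{-1}}\le4\chi\tau\,(\delta_f(x)+\delta_f(w))/|S|$.*
3. *If $\delta_f(x)<\bar\delta$, then $\min\{\delta_f(x+u),\bar\delta\}\le\delta_f(x)+\nabla f(x)^Tu+\frac\chi2\|u\|_A^2$ for all $u$.*

**Theorem 1.** *There are absolute constants $c_1,C_1>0$ with the following property. Let Assumption 1 hold, and run Algorithm 1 for $\bar k$ epochs in one of two cases.*

*(a) The sketches are arbitrary, and $\alpha=1/\kappa$.*

*(b) The sketches are Gaussian, $\alpha=\inf_{x\in\mathcal L}\alpha(\nabla^2f(x))$, $\theta=\sup_{x\in\mathcal L}\theta(\nabla^2f(x))$, and $\eta M\theta\le1$.*

*Suppose that*

$$|T|\ge\min\left\{n,\ C_1M\tau\log\frac{2d\bar km}{\zeta}\right\},\qquad m\ge\frac{C_1\chi}{\eta\alpha},\tag{6}$$

$$\chi\eta+\frac{\chi^2\tau\eta^2m}{|S|}\le c_1\min\left\{1,\ \frac{\zeta R^2}{M\delta_f(w_0)}\right\},\tag{7}$$

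*where the term containing $|S|$ is omitted if $|S|=n$. Then there is an event $\mathcal E$ of probability at least $1-\zeta$ such that*

$$\mathbf E\big[\mathbf 1_{\mathcal E}\,(f(w_k)-f(w_*))\big]\le2^{-k}\,(f(w_0)-f(w_*)),\qquad 0\le k\le\bar k.$$

With $m=\lceil C_1\chi/(\eta\alpha)\rceil$, the left side of (7) tends to zero linearly in $\eta$. The conditions can thus be met for every $w_0$ and every $|S|\ge1$. For Lipschitz Hessians, the resulting $m$ is polynomial in $M$, $\kappa$ and $L_2^2\delta_f(w_0)/\zeta$.

*Proof.* Let $\mathcal F_t$ be generated by all draws up to and including $T_t$. Form $\mathcal G_t$ from $\mathcal F_t$ by adding $D_t$ in case (a), and all past and future sketches in case (b). In both cases $H_t$ is $\mathcal G_t$-measurable and $S_t$ is independent of $\mathcal G_t$. Hence $\xi_t=g_t-\nabla f(x_t)$ has conditional mean zero.

*Step 1: stopping.* Call a time $t$ regular if

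- (R1) $\delta_f(x_t)<\bar\delta$;
- (R2) $\|x_t-x_s\|_*\le R$ for $\max\{0,t-3M\}\le s\le t$;
- (R3) $(1-\epsilon)\nabla^2f(x_t)\preceq A_t\preceq(1+\epsilon)\nabla^2f(x_t)$.

Let $I_t$ be the indicator that all times up to $t$ are regular. It is $\mathcal F_t$-measurable. We take $\mathcal E=\{I_{\bar km}=1\}$.

Suppose that $I_t=1$ and $A=\nabla^2f(x_s)$ for some $s\in[t-3M,t]$. By (5), each stored $A_j$ lies between $(1-\epsilon)^2A$ and $(1+\epsilon)^2A$. Let $K_t$ be the frozen metric of $A$ and the sketches stored at time $t$. Since $2\epsilon+\epsilon^2\le\epsilon'$, Lemma 1 gives

$$\tfrac12K_t\preceq A^{1/2}H_tA^{1/2}\preceq2K_t\preceq2I,\qquad\text{so that}\qquad\|H_tu\|_A^2\le2\|u\|_{H_t}^2.\tag{8}$$

*Step 2: one iteration.* Define

$$X_t=I_t\delta_f(x_t),\qquad W_t=I_t\eta\|\nabla f(x_t)\|_{H_t}^2,\qquad N_t=I_t\chi\eta^2\|\xi_t\|_{H_t}^2,$$

and put $O_t=I_t\mathbf 1\{\delta_f(x_{t+1})\ge\bar\delta\}$ and $e_t=\mathbf EX_t$. Apply Lemma 3(3) with $u=-\eta H_tg_t$ and $A=\nabla^2f(x_t)$. Using (8) and $\chi\eta\le1/2$, we get

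$$\mathbf E[X_{t+1}+\bar\delta O_t\mid\mathcal G_t]\le X_t-\tfrac12W_t+\mathbf E[N_t\mid\mathcal G_t].\tag{9}$$

Let $\beta=8\chi^2\tau\eta^2/|S|$, or $\beta=0$ if $|S|=n$. For small $c_1$, (7) gives $\beta m\le1/72$. By (8) and Lemma 3(2), $\mathbf EN_t\le\beta(e_t+e_{km})$ during epoch $k$. Induction with (9) then gives $e_t\le2e_{km}$ throughout that epoch. Therefore

$$\mathcal N_k\overset{\text{def}}{=}\sum_{t=km}^{(k+1)m-1}\mathbf EN_t\le3\beta m\,e_{km}.\tag{10}$$

*Step 3: one epoch.* We claim that

$$e_{(k+1)m}\le\exp(-c\eta\alpha m/\chi)\,e_{km}+6\mathcal N_k.\tag{11}$$

For large $C_1$, (6), (10) and (11) give $e_{(k+1)m}\le e_{km}/2$. This proves the inequality in the theorem, because $\mathbf 1_{\mathcal E}\delta_f(w_k)\le X_{km}$.

In case (a), (8) and Lemmas 1(1) and 3(1) give $W_t\ge\eta\alpha X_t/\chi$. So (11) follows from (9).

*Step 4: proof of (11) in case (b).* Consider $3M$ consecutive iterations of an epoch, starting at $t_0$. Put $t_i=t_0+iM$. Let $\mathcal W$ and $\mathcal N$ be the sums of $\mathbf EW_t$ and $\mathbf EN_t$ over $t_0\le t<t_3$. For $t_0\le s\le t\le t_3$ and $F\in\mathcal G_s$, (9) implies

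$$\mathcal W\le2(e_{t_0}-e_{t_3}+\mathcal N),\qquad\mathbf E[\mathbf 1_FX_t]\le\mathbf E[\mathbf 1_FX_s]+\mathcal N.\tag{12}$$

Take $A=\nabla^2f(x_{t_0})$, with the corresponding $\Pi$ and $K_t$. Set

$$v_t=A^{-1/2}\nabla f(x_t),\qquad z_t=\Pi(v_t-v_{t_1}),\qquad\mathcal V=\ker\Pi+\operatorname{span}(v_{t_1}).$$

Then $v_t-z_t\in\mathcal V$ and $\dim\mathcal V\le\ell+1$.

Let $G\in\mathcal G_{t_0}$ be the event of Lemma 2(2) for $D_{t_0},\dots,D_{t_3-1}$. These sketches are independent of $\mathcal F_{t_0}$, so $\mathbf P(G^c\mid\mathcal F_{t_0})\le1/8$.

Now fix $t\in[t_2,t_3)$. Let $G_t\in\mathcal G_{t_1}$ be the event of Lemma 2(1) for $K_t$ and $\mathcal V$. The sketches in $K_t$ are independent of $\mathcal F_{t_1}$, so $\mathbf P(G_t^c\mid\mathcal F_{t_1})\le1/8$. By (12),

$$\mathbf E[\mathbf 1_{G\cap G_t}X_t]\ge e_t-\Big(\frac{e_{t_0}}8+\mathcal N\Big)-\Big(\frac{e_{t_1}}8+\mathcal N\Big)\ge e_{t_3}-\frac{e_{t_0}}4-4\mathcal N.\tag{13}$$

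On $G\cap G_t\cap\{I_t=1\}$ we have

$$c\sqrt\alpha\,\|v_t-z_t\|\le\|v_t-z_t\|_{K_t}\le\|v_t\|_{K_t}+C\sqrt\theta\,\|z_t\|.$$

Since $\alpha\le\theta$, this gives $\alpha\|v_t\|^2\le C(\|v_t\|_{K_t}^2+\theta\|z_t\|^2)$. By (8) and Lemma 3(1),

$$\frac{\eta\alpha}\chi\mathbf 1_{G\cap G_t}X_t\le C\big(W_t+\eta\theta\,I_t\mathbf 1_G\|z_t\|^2\big).\tag{14}$$

Next we bound $z_t$. If $I_t=1$ and $t_1\le s<t$, the segment $[x_s,x_{s+1}]$ lies in $\mathcal L$ and within $\|\cdot\|_*$-distance $R$ of $x_{t_0}$. Integrating the Hessian along it gives $v_{s+1}-v_s=-\eta(I+E_s)A^{1/2}H_sg_s$ with $\|E_s\|\le\epsilon$. Thus, on $\{I_t=1\}$,

$$-z_t=\eta\sum_sI_s\Pi A^{1/2}H_s\nabla f(x_s)+\eta\sum_sI_s\Pi A^{1/2}H_s\xi_s+\eta\sum_sI_s\Pi E_sA^{1/2}H_sg_s.$$

Each sum has at most $2M$ terms. We treat the three parts in turn.

- On $G$, (8) gives $\|\Pi A^{1/2}H_su\|^2\le C\theta\|u\|_{H_s}^2$. The first part therefore has squared norm at most $C\eta M\theta\sum_sW_s\le C\sum_sW_s$.
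- The second part is a sum of martingale differences. By (8), its mean square is at most $2\mathcal N$.
- The third part has squared norm at most $4M\epsilon^2\eta^2\sum_sI_s\|g_s\|_{H_s}^2$. The mean of this bound is at most $\mathcal W+\mathcal N$.

Hence $\mathbf E[I_t\mathbf 1_G\|z_t\|^2]\le C(\mathcal W+\mathcal N)$.

Sum (14) over the $M$ values of $t$ and take expectations. Using $\eta M\theta\le1$, (12) and (13), we obtain

$$\varrho\Big(e_{t_3}-\frac{e_{t_0}}4-4\mathcal N\Big)\le e_{t_0}-e_{t_3}+2\mathcal N,\qquad\text{where }\varrho=\frac{c\,\eta M\alpha}{\chi}\le1.$$

Rearranging gives $e_{t_3}\le(1-3\varrho/8)e_{t_0}+6\mathcal N$.

By (6), $m\ge C_1M\theta/\alpha\ge3M$, so an epoch contains at least $m/(6M)$ disjoint groups of $3M$ iterations. Apply the last inequality to each group and (9) to the remaining iterations. This proves (11).

*Step 5: the probability of $\mathcal E$.* All sums below run over $t<\bar km$. By (10) and Step 3, $\sum\mathbf EN_t\le6\beta m\,\delta_f(w_0)$. Summing (9) gives

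$$\bar\delta\sum\mathbf EO_t+\tfrac12\sum\mathbf EW_t\le2\delta_f(w_0).$$

Outside $\mathcal E$ there is a first irregular time, at most $\bar km$. If it violates (R1), then some $O_t$ equals $1$. This has probability at most $\zeta/3$.

If it violates (R2), then the Cauchy–Schwarz inequality and (8) give

$$R^2<3M\sum I_t\|x_{t+1}-x_t\|_*^2\le6M\chi\eta^2\sum I_t\|g_t\|_{H_t}^2.$$

The right side has mean at most $6M(4\chi\eta+6\beta m)\delta_f(w_0)$. By (7) and Markov's inequality, this case has probability at most $\zeta/3$.

Finally, (R3) always holds if $|T|=n$. Otherwise we use the matrix Chernoff bound for sampling without replacement [15, Theorem 2.2]. For a finite family of matrices between $0$ and $\tau I$ with mean $I$, it shows that the mean of $|T|$ samples differs from $I$ by more than $\epsilon$ in norm with probability at most $2d\exp(-\epsilon^2|T|/(3\tau))$. Given $x_t\in\mathcal L$, apply it to the matrices $\nabla^2f(x_t)^{-1/2}\nabla^2f_i(x_t)\nabla^2f(x_t)^{-1/2}$. By (6) and a union bound over $t$, this case also has probability at most $\zeta/3$. $\square$

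**Corollary 1.** *Let Assumption 1 hold, and suppose that (5) holds with $R=\infty$. Evaluate (4) at $A=\nabla^2f(w_*)$. Take $|T|$ as in (6) and $|S|\ge\min\{n,C\tau m\}$. Then the conclusion of Theorem 1 holds with*

*(a) $\eta=c$ and $m=O(\kappa)$, for arbitrary sketches;*

*(b) $\eta=c/(1+M\theta(A))$ and $m=O\big((1+M\theta(A))/\alpha(A)\big)$, for Gaussian sketches. If $r\le d$, this gives*

$$m=O\left(\frac{\sigma_p}{Mq\,a_d}+\frac{\sigma_p}{\sigma_r}\cdot\frac{M\omega}{a_d}\right).\tag{15}$$

One may take $R=\infty$ for every $w_0$ when $f$ is quadratic, and for $w_0$ close enough to $w_*$ in general. For Lipschitz Hessians, $\delta_f(w_0)\le c\zeta\lambda^3/(ML_2^2)$ is enough.

*Proof.* All Hessians on $\mathcal L$ agree with $A$ up to the factor $1+\epsilon$. So $\chi\le2$, and $\alpha,\theta$ agree with $\alpha(A),\theta(A)$ up to absolute factors. The choice $m=\lceil C_1\chi/(\eta\alpha)\rceil$ then meets the conditions of Theorem 1.

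If $\alpha(A)<1$, (15) follows from (4) and $\sigma_r\le\sigma_p$. If $\alpha(A)=1$, then $m=O(M)$, and the second term of (15) is at least $M$. $\square$

## 6. Examples and Lower Bounds

The following examples are in the setting of Corollary 1, with Gaussian sketches and $Mq\le d$.

**1) Few outliers.** Suppose that at most $q/2$ eigenvalues exceed $2a_d$. Then $\sigma_p\le2da_d$, and $\theta(A)\le1$ gives $m=O(d/q)$ for every $\kappa$.

**2) Polynomial decay.** Let $a_i=i^{-b}$ with $b>1$, and let $\log M\le q$ and $r\le d$. Both $\sigma_p$ and $\sigma_r$ are of order $q^{1-b}$, and $\omega=O((\log(e\kappa)/(Mq))^b)$. With constants depending on $b$, (15) becomes

$$m=O\left(\frac\kappa{q^b}\Big(\frac1M+\frac{\log^b(e\kappa)}{M^{b-1}}\Big)\right).$$

**3) Spikes.** Let $a_1=\dots=a_j=1$ and $a_{j+1}=\dots=a_d=1/\kappa$, with $2r\le j\le\ell$. Then $\sigma_p=\sigma_r\le j+d/\kappa$ and $\omega\le2d/(Mq\kappa)$. The better of the two stepsizes in Corollary 1 gives (2).

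**Theorem 2.** *Let $f_i(x)=\frac12x^TAx$ for all $i$, with $A=\operatorname{diag}(a_1,\dots,a_d)$, $1\ge a_1\ge\dots\ge a_d>0$ and $d\ge q+3$. Run Algorithm 1 from the last coordinate vector, with Gaussian sketches and $0<\eta\le1$.*

1. *We have $\mathbf Ef(x_t)\ge f(x_0)/4$ whenever*
$$t\le\frac1{16a_d}\left(1+\frac{3Mq}{\sum_{i=q+2}^{d-1}a_i}\right)^{-1}.$$
2. *If $a_{j+1}=a_d$, then $\mathbf Ef(x_t)\ge(1-a_d)^{2t}\big(1-\frac{tq}{d-j}\big)f(x_0)$.*

In Example 3 we have $2q+2\le j\le Mq/2\le d/2$. Reducing the expected error by a factor of $8$ thus takes at least $cj\kappa/(Mq)$ iterations by part 1, and at least $c\min\{\kappa,d/q\}$ by part 2. Together these bounds match (2).

*Proof.* (1) Put $v_t=A^{1/2}x_t/\sqrt{a_d}$, so that $\|v_0\|=1$ and $v_{t+1}=v_t-\eta K_tv_t$. Since $\eta K_t\preceq I$, we have $\|v_{t+1}\|^2\le\|v_t\|^2-\eta\|v_t\|_{K_t}^2$. Hence $\eta\sum_s\|v_s\|_{K_s}^2\le1$. By the Cauchy–Schwarz inequality,

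$$1-v_0^Tv_t=\eta\sum_{s<t}v_0^TK_sv_s\le\Big(\sum_{s<t}v_0^TK_sv_0\Big)^{1/2}.$$

Lemma 1(2) gives $\mathbf E[v_0^TK_sv_0]\le4(a_d+M\,\mathbf E\|Pv_0\|^2)$, where $P$ is the projector of a single sketch $D$. We show below that

$$\mathbf E\|Pv_0\|^2\le\frac{3qa_d}{\sum_{i=q+2}^{d-1}a_i}.\tag{16}$$

For the stated $t$ it follows that $\mathbf E[v_0^Tv_t]\ge1/2$, and so $\mathbf E\|v_t\|^2\ge1/4$.

To prove (16), let $Z$ consist of the first $d-1$ rows of $A^{1/2}D$. The last row of $D$ is independent of $Z$, and $D^TAD\succeq Z^TZ$. Therefore

$$\mathbf E\|Pv_0\|^2\le a_d\,\mathbf E\operatorname{Tr}(Z^TZ)^{-1}=qa_d\,\mathbf E[h^{-2}],$$

where $h$ is the distance from the first column of $Z$ to the span of the others. Given the other columns, $h^2$ is a weighted sum of $d-q$ independent squared standard normals. By interlacing, the weights in decreasing order satisfy $\mu_i\ge a_{i+q-1}$.

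Group the terms in threes. A chi-square variable with three degrees of freedom has inverse mean $1$, so Jensen's inequality bounds the conditional mean of $h^{-2}$ by $1/\sum_l\mu_{3l}\le3/\sum_{i\ge3}\mu_i$. This proves (16).

(2) Let $\mathcal U_t$ be spanned by the first $j$ coordinate vectors and the columns of $D_0,\dots,D_{t-1}$. For $s<t$, the ranges of $A-a_dI$ and $Y_s$ lie in $\mathcal U_t$. By (3), so does the range of $H_s-I$. Hence $x_t\in(1-\eta a_d)^tx_0+\mathcal U_t$.

By rotation invariance in the last $d-j$ coordinates, the squared distance from $x_0$ to $\mathcal U_t$ has mean at least $1-tq/(d-j)$. The claim follows from $f(x_t)\ge a_d\|x_t\|^2/2$. $\square$

The bound (16) also controls the quantity $\rho=\lambda_{\min}(\mathbf EP)$ of [5–8]. In Example 3 it gives $1/\rho\ge j\kappa/(6q)$, which justifies the comparison in Section 2.

The last result shows that the metric cannot be controlled without some condition on $|T|$.

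**Proposition 1.** *Let $n=d=2$, $\nabla^2f_1=\operatorname{diag}(1,\lambda)$ and $\nabla^2f_2=\operatorname{diag}(\lambda,1)$. With Gaussian sketches and $q=|T|=1$, we have $\mathbf EH_t\succeq(\sqrt\kappa/4)^MI$ for $t\ge M-1$.*

*Proof.* The $V_t$ are i.i.d., and their law is invariant under conjugation by signed permutations. So $\mathbf E[V_tV_t^T]=\phi I$, and (3) gives $\mathbf EH_t\succeq\phi^MI$. Taking traces,

$$2\phi=\mathbf E\frac{\|D_t\|^2\|Y_t\|^2}{(D_t^TY_t)^2}=\frac1{2\pi}\int_0^{2\pi}\frac{\cos^2u+\lambda^2\sin^2u}{(\cos^2u+\lambda\sin^2u)^2}\,du=\frac{\lambda^{-1/2}+\lambda^{1/2}}2.\qquad\square$$

## 7. Summary

With continuous Hessians and Hessian batches of size about $M\tau$, the rate of stochastic block BFGS carries no exponential factor in the memory. With Gaussian sketches, on quadratics or near the minimizer, the iteration count can fall in proportion to $1/M$.

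Unlike the theorem of [1], our guarantee needs the batch condition in (6), and it holds on an event of high probability over a prescribed number of epochs. We proved that the iteration count is sharp for the spiked spectra of Example 3. Whether the second term of (15) is sharp for general spectra remains open.

## 8. Proof of Lemma 1

Part 1 follows by induction on $j$.

Given $v$ and $j$, set $v_j=v$ and $v_{i-1}=(I-P_i)v_i$. Define the linear map $J_jv=(P_jv_j,\dots,P_1v_1,A^{1/2}v_0)$. Then

$$\|J_jv\|^2=v^TK^{(j)}v\le\|v\|^2,\qquad\sum_{i\le j}\|P_iv_i\|^2=\|v\|^2-\|v_0\|^2.\tag{17}$$

For part 2, take $j=L$ and put $y_i=v-v_i$. Then $y_L=0$ and $y_{i-1}=P_iv+(I-P_i)y_i$. Taking squared norms and summing gives

$$\|y_0\|^2+\sum_i\|P_iy_i\|^2=\sum_i\|P_iv\|^2.$$

Now $J_Lv$ is the difference of $(P_Lv,\dots,P_1v,A^{1/2}v)$ and $(P_Ly_L,\dots,P_1y_1,A^{1/2}y_0)$. Each of these has squared norm at most $v^T(A+\sum_iP_i)v$, which proves part 2.

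For part 3, write $A^{-1/2}A_jA^{-1/2}=I+E_j$ and $Q_j=A^{1/2}D_j\Delta_jD_j^TA^{1/2}$. Then

$$\frac{P_j}{1+\epsilon'}\preceq Q_j\preceq\frac{P_j}{1-\epsilon'},\qquad P_j(I+E_j)Q_j=P_j.$$

Put $u_L=v$ and $u_{j-1}=u_j-(I+E_j)Q_ju_j$. Unrolling (3) gives

$$v^TA^{1/2}HA^{1/2}v=\sum_ju_j^TQ_ju_j+u_0^TAu_0.$$

This lies between $\frac89\|y\|^2$ and $\frac87\|y\|^2$, where $y=(P_Lu_L,\dots,P_1u_1,A^{1/2}u_0)$.

We also have $u_{j-1}=(I-P_j)u_j+b_j$, where $b_j=-(I-P_j)E_jQ_ju_j$ has norm at most $\frac{\epsilon'}{1-\epsilon'}\|P_ju_j\|$. By linearity, $y-J_Lv$ is the sum of the vectors $J_{j-1}b_j$, each padded with leading zeros. So (17) yields

$$\|y-J_Lv\|\le\sum_j\|b_j\|\le\frac{\epsilon'\sqrt M}{1-\epsilon'}\|y\|\le\frac{\|y\|}7.$$

Thus $\frac78\|v\|_K\le\|y\|\le\frac76\|v\|_K$. Part 3 follows, since $\frac89(\frac78)^2\ge\frac12$ and $\frac87(\frac76)^2\le2$. $\square$

## 9. Proof of Lemma 2

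We use four standard facts; see [16, Section 10] and [17].

- **(F1)** Let $B\succeq0$ and let $D$ be standard Gaussian with $\nu$ columns. Then $\|B^{1/2}D\|\le\sqrt{\operatorname{Tr}B}+\sqrt{\|B\|}(\sqrt\nu+u)$ except with probability $e^{-u^2/2}$.
- **(F2)** A central or noncentral chi-square variable with $\nu$ degrees of freedom is at most $u\nu$ with probability at most $(eu)^{\nu/2}$.
- **(F3)** Let $\xi_i$ be independent standard normals, and let $0\le\mu_i\le\sigma/r$ with $\sum_i\mu_i=\sigma$. Then $|\sum_i\mu_i\xi_i^2-\sigma|\le\sigma/4$ except with probability $2e^{-cr}$.
- **(F4)** The unit sphere of $\mathbb R^\nu$ has a $u$-net with at most $(1+2/u)^\nu$ points. For symmetric $B$, the norm $\|B\|$ is at most twice the maximum of $|y^TBy|$ over a $\frac14$-net.

*Part 1, one sketch.* We first prove a tail version of the Gaussian projection estimates in [8]. Fix a unit vector $v$, and put $Z=A^{1/2}D$ and $Z_\perp=(I-vv^T)Z$. Given $Z_\perp$, the entries of $Z^Tv$ are independent normals with variance $1/(v^TA^{-1}v)\ge a_d$.

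Order the eigenvalues of $Z_\perp^TZ_\perp$ decreasingly. Let $y$ be the projection of $Z^Tv$ onto the eigenvectors numbered $p,\dots,q$. There are at least $q/2$ of them. By (F2) with $u=e^{-37}$, we have $\|y\|^2\ge cqa_d$ except with probability $e^{-9q}$.

Let $B$ be $A$ with its top $p-1$ eigenvalues set to zero. Since $Z_\perp^TZ_\perp\preceq D^TAD$, Weyl's inequality bounds the $p$-th eigenvalue of $Z_\perp^TZ_\perp$ by $\|B^{1/2}D\|^2$. By (F1) with $u=\sqrt{18q}$, this is at most $C\sigma_p$ except with probability $e^{-9q}$.

Note that $v^TZy=\|y\|^2$ and $qa_d\le\sigma_p$. So, except with probability $e^{-8q}$,

$$\|Pv\|^2\ge\frac{(v^TZy)^2}{\|Zy\|^2}\ge\frac{\|y\|^2}{\|y\|^2+C\sigma_p}\ge\rho_0\overset{\text{def}}{=}\frac{cqa_d}{\sigma_p}.$$

*Part 1, $M$ sketches.* Use the vectors $v_i$ of (17), with $v_M=v$. Say that sketch $i$ fails if $\|P_iv_i\|^2<\rho_0\|v_i\|^2$. The vector $v_i$ depends only on $D_{i+1},\dots,D_M$. Given these, sketch $i$ fails with probability at most $e^{-8q}$.

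Hence at least half of the sketches fail with probability at most $2^Me^{-4Mq}\le e^{-3Mq}$. Otherwise, (17) gives

$$\|v\|_K^2\ge1-(1-\rho_0)^{M/2}\ge\tfrac14\min\{1,M\rho_0\}.$$

Together with $K\succeq a_dI$, this yields $\|v\|_K^2\ge c'\alpha(A)$, where $c'\le1$ is an absolute constant that does not depend on $c_0$. This settles the case $\ell=0$.

For $\ell\ge1$, take a $\frac12\sqrt{c'\alpha(A)}$-net of the unit sphere of $\mathcal V$. Since $\alpha(A)\ge1/\kappa$ and $\ell+1\le2\ell$, (F4) gives such a net with at most $(36\kappa/c')^\ell$ points. This is at most $e^{Mq/2}$ when $c_0$ is small.

The bound therefore holds on the whole net except with probability $e^{-5Mq/2}<1/8$. Because $K\preceq I$, it follows that $\|v\|_K\ge\frac12\sqrt{c'\alpha(A)}$ for every unit $v\in\mathcal V$.

*Part 2.* If $\theta(A)=1$, use $K\preceq I$. Otherwise $r\le d$. Let $B$ be $A$ with its eigenvalues capped at $a_r$, so that $\operatorname{Tr}B=\sigma_r\ge r\|B\|$. By (F3) and (F4), all $3M$ sketches satisfy

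$$D_j^TAD_j\succeq D_j^TBD_j\succeq\tfrac12\sigma_rI,$$

except with probability $6M\,9^qe^{-cr}$. This is at most $1/16$ when $C_0$ is large.

On this event, with $\mathbf D=[D_1,\dots,D_{3M}]$,

$$\Big\|\sum_j\Pi P_j\Pi\Big\|\le\frac2{\sigma_r}\|\Pi A^{1/2}\mathbf D\|^2.$$

By (F1), the right side is at most $CMq\omega/\sigma_r$ except with probability $1/16$. Since $\|\Pi A\Pi\|\le\omega$, Lemma 1(2) completes the proof. $\square$

## 10. Proof of Lemma 3

The set $\mathcal L$ is convex and contains $w_*$. On it, $A/\chi\preceq\nabla^2f\preceq\chi A$.

(1) By Taylor's theorem,

$$f(w_*)\ge f(x)+\nabla f(x)^T(w_*-x)+\frac1{2\chi}\|w_*-x\|_A^2\ge f(x)-\frac\chi2\|\nabla f(x)\|_{A^{-1}}^2.$$

(2) Put $u=x-w_*$ and $B_i=\int_0^1\nabla^2f_i(w_*+su)\,ds$. Then $0\preceq B_i\preceq\tau A$, so $B_iA^{-1}B_i\preceq\tau B_i$. The mean $B$ of the $B_i$ satisfies $B\preceq\chi\nabla^2f(z)$ for all $z\in\mathcal L$, so Taylor's theorem gives $u^TBu\le2\chi\delta_f(x)$. Thus

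$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(w_*)\|_{A^{-1}}^2\le2\chi\tau\,\delta_f(x),$$

and the same holds for $w$. The variance of $g$ in this norm is at most $\frac1{n|S|}\sum_i\|\nabla f_i(x)-\nabla f_i(w)\|^2_{A^{-1}}$. The claim follows from $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$.

(3) Denote the right side by $\psi(u)$. If $x+u\in\mathcal L$, apply Taylor's theorem. Otherwise $\delta_f(x+su)=\bar\delta$ for some $s\in(0,1)$. Then $\bar\delta\le\psi(su)\le(1-s)\psi(0)+s\psi(u)$ by convexity of $\psi$. Since $\psi(0)<\bar\delta$, we get $\psi(u)\ge\bar\delta$. $\square$
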